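# LoadGuard: The Optimal Certified Error of Multi-label Classification under Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

With one correct label per input, the cost of data poisoning is known. A task learnable with error $d/m$ from $m$ examples can be certified with error $O(\eta)$ against $T$ poisoned examples out of $n$, where $\eta=dT/n$. Provable defenses also exist for multi-label classification, but the best possible guarantee has been unknown. We determine it up to absolute constant factors, for classifiers that predict $k$ labels when each input has at most $M$ ground-truth labels and $T\ge k\log_2(2M)$.

The single-label law fails. For instance, when $M=2k$ and $1/k\le\eta\le1$, the optimal certified error is $\Theta(\eta^{2/3})$, whereas certifying labels one at a time costs $\Omega(\eta^{1/2})$ for every defense. The largest tolerable number of poisoned examples is of order $(n/d)\min\{1,k^2/M\}$. When $M$ is unbounded, there is an easily learnable task on which $k$ poisoned examples destroy the certificate of every defense at every sample size. The optimum is attained by LoadGuard, a polynomial-time ensemble method that works with any base learner.

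## 1 Introduction

A *multi-class* classifier has one correct answer for each input, so two accurate classifiers must usually agree. A *multi-label* classifier that reports $k$ labels has many correct answers once an input has more than $k$ ground-truth labels. Two such classifiers can both be perfect and have no label in common.

This difference matters under data poisoning. Provable defenses such as bagging (Jia et al., 2021) and DPA (Levine & Feizi, 2021) train base classifiers on parts of the data and let them vote. In the single-label case, agreement produces a large margin, and voting attains the optimal certified error (Hanneke et al., 2022). PoisoningGuard (Anonymous) extends both defenses to multi-label classification. It lower bounds the *certified intersection size*, the number of ground-truth labels predicted under every attack, and it shows that treating the labels jointly improves this bound.

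However, that work compares two analyses of one voting rule. It leaves open how large the certified intersection size can be for the best defense. It also leaves open whether joint certification still helps when the defense may be redesigned, and whether every learnable multi-label task can be certified at all.

**Our contribution.** We answer these three questions. Suppose a task can be learned with top-$k$ error $d/m$ from $m$ clean examples, and each input has at most $M$ ground-truth labels. Let $\Delta=M-k$ and $\eta=dT/n$. We prove that the optimal certified error, in the worst case over such tasks, is of order

$$\min\Big\{1,\ \eta+\underbrace{\min\big\{\eta\Delta,\ (\eta^2\Delta/k)^{1/3},\ \sqrt\eta\big\}}_{E_1}+\underbrace{\min\big\{\eta\Delta,\ (\eta\Delta/k^2)^{1/3}\big\}}_{E_2}\Big\}.\tag{1}$$

The term $\eta$ is the single-label rate. The term $E_1$ comes from having several correct answers. The term $E_2$ comes from an attacker who knows the random seed of the defense, and it disappears if the seed is secret.

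The main difficulty in the upper bound is that a correct label may receive fewer votes than the attacker controls. Such labels cannot be recognized individually, yet discarding them is too costly. LoadGuard charges each of them to the base classifiers that support it and keeps the charges balanced. A corrupted minority can then pay for only a few labels. Random thresholds keep the mistakes of uncorrupted classifiers from being amplified.

The main difficulty in the lower bound is that a defense can change its prediction in response to the attack. We handle this by resampling the labels on which the defense relies, conditioned on its relying on the same part of the data.

Our contributions are as follows:

- We propose LoadGuard and derive its certified intersection size.
- We prove matching lower bounds against all defenses, with public and with secret seeds.
- We show that joint certification improves the exponent of the optimal error.
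- We show that multi-label learnability does not imply certifiability.

## 2 Background and Related Work

**Multi-label classification.** We measure accuracy by top-$k$ precision, and each training example carries its full label set. For $k=1$, this is learning with multiple correct answers, whose clean PAC theory is studied by Hanneke et al. (2026). The certified intersection size was used for adversarial examples by Jia et al. (2022) and for poisoning by PoisoningGuard.

**Limits of learning under poisoning.** Gao et al. (2021) showed that learnable single-label classes can be certified against $o(n)$ poisoned examples. Hanneke et al. (2022) proved that the optimal realizable error for binary classes of VC dimension $d$ is $\Theta(dT/n)$. Wang et al. (2022) conjectured in general that the tolerable number of poisoned examples is $n$ divided by the clean sample complexity. Chornomaz et al. (2025) treated agnostic binary classification and showed that revealing the seed costs nothing there. Our results show that the multi-label analogues of these statements on certifiability, rates, tolerance and seeds all fail.

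**Existing provable defenses.** Besides PoisoningGuard, certificates that share one attack budget among several predictions appear in Schuchardt et al. (2021) and Chen et al. (2022). Ghitu & Wicker (2026) certify text generation. These works analyze particular predictors. To our knowledge, no matching bounds over all defenses were known for multi-label classification.

**Tools from other areas.** Our load balancing is a variant of Phragmén's sequential voting rule (see Brill et al., 2017). Cevallos & Stewart (2020) used related rules to limit the seats won by an adversarial minority. Our random ranking is priority sampling (Duffield et al., 2007), and coupling predictions through a public seed is central to Chornomaz et al. (2025). Our hard classes use labels that name the target hypothesis, as in Daniely & Shalev-Shwartz (2014). One of our two attacks is an indistinguishability argument in the style of Kearns & Li (1993).

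## 3 Our Design

### 3.1 Problem Formulation

**Learning tasks.** Inputs and labels come from countable sets. A hypothesis maps each input $\mathbf x$ to a set $L(\mathbf x)$ of ground-truth labels. A *realizable distribution* for a class $\mathcal H$ draws $\mathbf x$ from an arbitrary distribution and labels it by a fixed member of $\mathcal H$. The *error* of a prediction of $k$ labels is the fraction of them outside $L(\mathbf x)$.

For $d\ge1$, we call $\mathcal H$ a *$(d,k,M)$-class* if both of the following hold:

- Every label set has between $k$ and $M$ elements.
- Some possibly randomized learner has expected error at most $d/m$ from $m$ examples, for every $m\ge1$ and every realizable distribution.

**Data poisoning attacks.** The clean dataset $\mathcal D$ is a sequence of $n$ independent examples. Let $\mathcal S(T,\mathcal D)$ be the set of datasets that differ from it in at most $T\ge1$ positions. The attacker knows $\mathcal D$, the testing input and its labels.

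**Certified intersection size.** A defense $G$ draws a seed $\omega$ independently of the data and predicts a set $G_\omega(\mathbf x;\mathcal D)$ of $k$ labels. The seed can describe a hash function, subsamples or training randomness. Deterministic defenses are a special case. Define

$$R=\min_{\mathcal D'\in\mathcal S(T,\mathcal D)}|G_\omega(\mathbf x;\mathcal D')\cap L(\mathbf x)|.$$

The minimum is taken after the seed is fixed, so the seed is *public*. We compare $R$ with two variants:

$$R_{\rm sec}=\inf_{\mathcal D'}\mathbb E_\omega|G_\omega(\mathbf x;\mathcal D')\cap L(\mathbf x)|,\qquad R_{\rm ind}=\Big|L(\mathbf x)\cap\bigcap_{\mathcal D'}G_\omega(\mathbf x;\mathcal D')\Big|.$$

The first hides the seed from the attacker. The second counts the labels that can be certified individually.

The *certified error* is $1-\mathbb E[R]/k$, which is one minus the expected certified top-$k$ precision. The *optimal certified error* is

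$$\mathrm{Err}=\sup_{(d,k,M)\text{-classes }\mathcal H}\ \inf_G\ \sup_{\text{realizable distributions}}\big(1-\mathbb E[R]/k\big).$$

Here the defense may depend on $\mathcal H$ and may be computationally unbounded. We define $\mathrm{Err}_{\rm sec}$ and $\mathrm{Err}_{\rm ind}$ in the same way.

### 3.2 LoadGuard

**Building an ensemble classifier.** We split the dataset by position into $N$ blocks of $\lfloor n/N\rfloor$ examples and train a base classifier on each. For a testing input, classifier $i$ predicts a set of $k$ labels, which we call its *ballot*. An attack changes at most a fraction $\gamma=T/N$ of the ballots.

Let $p'_l$ be the fraction of the observed, possibly poisoned, ballots that contain label $l$. The seed supplies independent numbers $\xi_l$, uniform on $(0,1)$. LoadGuard has a parameter $\theta\in\{16,\infty\}$ and two stages.

*Stage 1.* Give each label with $p'_l>\gamma$ the score $\xi_l/(p'_l-\gamma)$. Select the labels of score at most $\theta$ in increasing order of score, stopping if $k$ labels are selected.

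*Stage 2.* Give every ballot a load $\ell_i=0$. A *bid* is a pair $(l,A)$, where $l$ is unselected and $A$ is a set of ballots that all contain $l$, with $|A|/N\ge\xi_l/16$. Its cost is

$$\max_{i\in A}\ell_i+N/|A|.$$

Accept a cheapest bid: select $l$ and add $N/|A|$ to each load in $A$. Repeat until $k$ labels are selected or no bid exists. Fill any remaining places arbitrarily.

For a given label and size of $A$, the cheapest bid uses the least loaded ballots. Hence LoadGuard runs in time polynomial in $N$ and $k$.

**Deriving the certified intersection size.** Every accepted bid adds exactly one to the average load. Suppose all loads are at most $b$. Then corrupted ballots can pay half the price of at most $2\gamma b$ labels. Any other wrong label has passed a random threshold on its clean votes, which happens with probability proportional to those votes. It remains to show that nearly $k$ labels are selected before the loads exceed $b$, simultaneously for all attacks. We do so with a second-moment argument.

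**Theorem 1** (Certified Intersection Size). *Fix $N$ clean ballots and a ground-truth set $L$ with $|L|\le k+\Delta$, where $\Delta\ge0$. Let $w$ be the average number of labels outside $L$ on a clean ballot. Suppose an attacker may replace at most $\gamma N$ ballots, where $0<\gamma\le1/32$, and let $\rho=\min\{k,32\gamma\Delta\}$.*

*(a) With $\theta=16$,*
$$\mathbb E_\xi[k-R]\le36w+128\gamma\rho+36\sqrt{\gamma\Delta}+\tfrac12 .$$

*(b) With $\theta=\infty$ and $32\gamma\Delta<1$, we have $\mathbb E_\xi[k-R]\le36w$.*

*(c) Take $\theta=16$, and instead of Stage 2 fill the remaining places from one uniformly random ballot. Then $k-R_{\rm sec}\le34w+\gamma(\rho+1)$.*

*Proof.* See Appendix A. $\square$

The proofs of (a) and (b) give an explicit lower bound on $R$ that holds for all attacks at once. It can be computed in polynomial time from the seed, the clean ballots and $L$. None of the bounds depends on the total number of classes.

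### 3.3 Optimality among All Defenses

Choosing $N$ balances the clean error $w$ against the other terms of Theorem 1. No defense improves on the result. Below, $\asymp$ means equality up to absolute constant factors, and $E_1,E_2$ are as in Equation 1.

**Theorem 2** (Optimal Certified Error). *For all $M\ge k\ge1$, $d\ge1$, $n\ge1$ and $T\ge k\log_2(2M)$,*

$$\mathrm{Err}\asymp\min\{1,\eta+E_1+E_2\},\qquad \mathrm{Err}_{\rm sec}\asymp\min\{1,\eta+E_1\}.$$

*The upper bounds hold for every $T\ge1$ and are attained by the rules of Theorem 1.*

*Proof.* See Appendices B and C. $\square$

**Theorem 3** (Individual Certification). *Under the assumptions of Theorem 2, for an absolute constant $c>0$,*
$$\mathrm{Err}_{\rm ind}\ge c\min\big\{1,\ \eta\Delta,\ \sqrt{\eta\Delta/k}\big\}.$$

**Theorem 4** (A Learnable Class with No Certificate). *For every $k$ there is a class with finite label sets that is learnable with error at most $1/m$ and has the following property. For every $n$ and every defense, some realizable distribution gives $\mathbb E[R]\le1/n$ at perturbation size $T=k$.*

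*Proofs.* See Appendix D. $\square$

## 4 Evaluation

Our evaluation is analytical. The table specializes Theorems 2 and 3 for $\eta\le1$, omitting constants.

| Setting | $\mathrm{Err}_{\rm sec}$ | $\mathrm{Err}$ | Lower bound on $\mathrm{Err}_{\rm ind}$ |
|---|---|---|---|
| $M=k$ | $\eta$ | $\eta$ | $\eta$ |
| $k=1$ | $\min\{M\eta,\sqrt\eta\}$ | $\min\{1,M\eta\}$ | $\min\{1,M\eta\}$ |
| $M=2k$, $\eta\le k^{-2}$ | $\min\{k\eta,\eta^{2/3}\}$ | $k\eta$ | $k\eta$ |
| $M=2k$, $k^{-2}\le\eta\le k^{-1}$ | $\eta^{2/3}$ | $(\eta/k)^{1/3}$ | $\eta^{1/2}$ |
| $M=2k$, $\eta\ge k^{-1}$ | $\eta^{2/3}$ | $\eta^{2/3}$ | $\eta^{1/2}$ |

**Comparing LoadGuard with PoisoningGuard.** Suppose all ballots are correct and share $k-j$ labels. Their remaining labels come from $P$ disjoint groups of size $j$, each used by $N/P$ ballots, so that $\Delta=(P-1)j$. With $\gamma=2/P$, corrupted ballots can give $j$ wrong labels more votes than any group. Predicting the $k$ most frequent labels then loses all $j$ places. For $P\ge64$, Theorem 1 shows that LoadGuard loses only $O(j/P+\sqrt j)$ in expectation.

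**Impact of $k$ and $M$.** By Theorem 2, a small constant error can be certified up to a perturbation size of order $(n/d)\min\{1,k^2/M\}$ and no further. Predicting $\sqrt M$ labels is therefore necessary and sufficient, up to constants, to recover the single-label tolerance $n/d$. By Theorem 3, individual certification stops at order $(n/d)\,k/M$.

**Impact of the seed.** On the class of Theorem 4, training once on a secret random subsample of size $m$ gives error at most $1/m+mT/n$. This is $O(\sqrt{T/n})$ for the best $m$. With a public seed and $k=1$, one poisoned example forces error tending to one.

**Limitations.** The lower bounds are worst-case over classes, so particular classes can be easier. The bound $E_2$ uses a very large label space. In contrast, for $M\ge2k$ the bound $\eta+E_1$ needs at most $M$ classes in total (Appendix C). We have not optimized constants. We do not determine the optimum for $T<k\log_2(2M)$, or for defenses with no seed.

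## 5 Conclusion

We determined the optimal certified error of multi-label classification under data poisoning and gave a polynomial-time aggregation rule that attains it. Having several correct answers makes certification harder, and it can make certification impossible. Certifying labels jointly recovers a polynomial part of this loss.

## A Proof of Theorem 1

Let $B_1,\dots,B_N$ be the clean ballots, and let $p_l$ be the fraction of them that contain $l$. Then $|p'_l-p_l|\le\gamma$, $\sum_{l\notin L}p_l=w$ and $\sum_{l\in L}p_l=k-w$.

We use the following fact. If $Y$ is a sum of independent indicators with mean $\mu\ge2a>0$, then

$$\mathbb E(a-Y)_+\le\mathbb E(\mu/2-Y)_+\le\frac{\mathbb E(\mu-Y)^2}{2\mu}\le\frac12.\tag{2}$$

The middle step is the inequality $(z-\mu/2)_+\le z^2/(2\mu)$.

**Wrong labels in Stage 1.** Let
$$X=\{l\notin L:\xi_l\le32p_l\}.$$
This set does not depend on the attack, and $\mathbb E|X|\le32w$. Since $p'_l-\gamma\le p_l$, every wrong label of score at most 16 lies in $X$.

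**Places left by Stage 1.** Let $s_1$ be the number of places left when $\theta=16$. If $p_l\ge4\gamma$, then $p'_l-\gamma\ge p_l/2$. Hence, under every attack,

$$p_l\ge4\gamma\ \text{ and }\ \xi_l\le8p_l\quad\Longrightarrow\quad l\text{ has score at most }16.\tag{3}$$

This applies to every label of $H=\{l\in L:p_l\ge1/8\}$. Put $r=k-|H|$. Then

$$s_1\le r_+,\qquad |L\setminus H|\le r+\Delta,\qquad \sum_{l\in L\setminus H}p_l\ge r-w.$$

We distinguish three cases, which depend only on the clean ballots and $L$.

*Case 1: $r\le4w$.* Then $s_1\le4w$.

*Case 2: $r>4w$ and $r>32\gamma\Delta$.* The labels of $L\setminus H$ with $p_l<4\gamma$ have total frequency at most $4\gamma(r+\Delta)\le r/4$. The other labels of $L\setminus H$ therefore have total frequency at least $r/2$. Let $Y$ count those among them with $\xi_l\le8p_l$. Since $8p_l<1$, we have $\mathbb EY\ge4r$. Equation 3 gives $s_1\le(r-Y)_+$, and Equation 2 bounds the expectation of the right side by $1/2$.

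*Case 3: $4w<r\le32\gamma\Delta$.* Then $s_1\le r\le\rho$, and $r\le\Delta$.

**Wrong labels in Stage 2.** Set
$$b=64\rho+7\sqrt{\Delta/\gamma}.$$
The *early period* of Stage 2 ends as soon as $k$ labels are selected or no bid costs at most $b$. Let $s\le s_1$ be the number of places left at that time. All loads are then at most $b$.

Suppose a bid $(l,A)$ with $l\notin L\cup X$ is accepted. The number of uncorrupted ballots in $A$ is at most $Np_l<N\xi_l/32\le|A|/2$. So this bid adds at least $N/2$ to the total load of the corrupted ballots. That total is at most $\gamma Nb$ at the end of the early period, so the period contains at most $2\gamma b$ such bids. Consequently, the number of wrong labels in the final prediction is at most

$$|X|+2\gamma b+s.\tag{4}$$

**Places left by the early period.** In Cases 1 and 2 we use $s\le s_1$. Consider Case 3.

Each ballot has at least $r-|B_i\setminus L|$ labels in $L\setminus H$. Let $\tilde B_i$ consist of $r$ of its labels in $L\setminus H$, or all of them if there are fewer, chosen without looking at $\xi$. Let $q_l$ be the fraction of the sets $\tilde B_i$ that contain $l$. Then $q_l<1/8$ and $\sum_lq_l\ge r-w\ge3r/4$. At most $r+\Delta\le2\Delta$ labels have $q_l>0$. Define

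$$W=\{l:\xi_l\le8q_l\},\qquad W_0=\{l\in W:q_l<4/b\},$$
$$z_i=\sum_{l\in\tilde B_i\cap W}\frac1{q_l},\qquad V=\frac1N\sum_i(z_i-\mathbb Ez_i)^2.$$

None of these depends on the attack. We have $\mathbb E|W|\ge6r$, $\mathbb E|W_0|\le64\Delta/b$ and $\mathbb Ez_i\le8r$. By independence,

$$\mathbb EV\le\frac1N\sum_i\sum_{l\in\tilde B_i}\frac8{q_l}=8\,|\{l:q_l>0\}|\le16\Delta.$$

Now fix the seed and any attack for which $s>0$. At the end of the early period, all of $H$ and exactly $r-s$ other labels are selected. The average load is thus at most $r$. Let $Z$ be the set of ballots that are corrupted or have load above $b/2$. Then

$$\alpha:=|Z|/N\le\gamma+2r/b\le1/16.$$

Call $l\in W$ *blocked* if more than half of the indices $i$ with $l\in\tilde B_i$ lie in $Z$. Suppose $l\in W\setminus W_0$ is not blocked, and let $A=\{i\notin Z:l\in\tilde B_i\}$. These ballots are uncorrupted, and $|A|/N\ge q_l/2\ge\xi_l/16$. If $l$ were unselected, $(l,A)$ would be a bid of cost at most $b/2+2/q_l\le b$, and the early period would not have ended. So $l$ is selected, and

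$$r-s\ge|W|-|W_0|-\#\{\text{blocked labels}\}.$$

Each blocked label contributes more than $1/2$ to $\frac1N\sum_{i\in Z}z_i$. By the Cauchy–Schwarz inequality,

$$\#\{\text{blocked labels}\}\le16\alpha r+2\sqrt{\alpha V}\le r+2\sqrt{\gamma V}+2\sqrt{2rV/b}\le2r+2\sqrt{\gamma V}+2V/b.$$

Hence, for every attack,

$$s\le(3r-|W|)_++|W_0|+2\sqrt{\gamma V}+2V/b.\tag{5}$$

This also holds when $s=0$. By Equation 2 and Jensen's inequality, the right side has expectation at most

$$\tfrac12+96\Delta/b+8\sqrt{\gamma\Delta}\le\tfrac12+22\sqrt{\gamma\Delta}.$$

**Proof of (a).** In each case we have bounded $s$ by a quantity that does not depend on the attack. Substitute it into Equation 4, take expectations, and use $2\gamma b=128\gamma\rho+14\sqrt{\gamma\Delta}$.

**Proof of (b).** Case 3 cannot occur, because $r$ is an integer and $32\gamma\Delta<1$. The rule with $\theta=\infty$ first selects the labels that Stage 1 selects with $\theta=16$. Thus
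$$\mathbb E[k-R]\le32w+\max\{4w,1/2\},$$
which equals $36w$ when $w\ge1/4$.

Suppose $w<1/4$. Let $\Theta$ be the $k$th smallest value of $\xi_l/(p_l-2\gamma)_+$ over $l\in L$. For $t\ge4$, let $H_t=\{l\in L:t(p_l-2\gamma)\ge1\}$ and $r_t=k-|H_t|$. If $r_t\le0$, then $\Theta\le t$. Otherwise,

$$\sum_{l\in L\setminus H_t}(p_l-2\gamma)_+\ge r_t-w-2\gamma(r_t+\Delta)\ge r_t/2.$$

The number of labels in $L\setminus H_t$ with value at most $t$ then has mean $\mu\ge tr_t/2\ge2r_t$. The Chernoff bound gives $\Pr(\Theta>t)\le e^{-\mu/8}\le e^{-t/16}$. Hence $\mathbb E\Theta\le20$.

Under any attack, $k$ labels of $L$ have score at most $\Theta$. So Stage 1 fills all places, and every selected wrong label satisfies $\xi_l\le\Theta p_l$. Since $\Theta$ is independent of $\xi_l$ for $l\notin L$, we obtain $\mathbb E[k-R]\le w\,\mathbb E\Theta\le20w$.

**Proof of (c).** Fix an attack that does not depend on $\xi$ or on the random ballot. Stage 1 contributes at most $32w$ wrong labels in expectation. Choosing an uncorrupted ballot contributes at most $w$. Choosing a corrupted ballot contributes at most $\gamma\,\mathbb Es_1\le\gamma(4w+\frac12+\rho)$. The sum is at most $34w+\gamma(\rho+1)$. $\square$

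## B The Hard Classes

We first describe the labels of a single input by a game. We then build from each game a class that is learnable under all distributions.

**Two games.** Fix $1\le j\le k$, a number $P$ of groups, and a set $F$ of $k-j$ labels that are always correct. A game has a hidden state $s$, a label set $L(s)$, and random *clues*, which are $k$-subsets of $L(s)$.

*Missing-group game* ($P\ge2$). The state is $s\in[P]$. Let $C_g=F\cup(\{g\}\times[j])$ and $L(s)=\bigcup_{g\ne s}C_g$, so $|L(s)|=k+(P-2)j$. A clue is $C_g$ for a uniform $g\ne s$. The default guess is $C_g$ for a uniform $g\in[P]$. For every state, it has $a:=j/P$ wrong labels in expectation.

*Hidden-name game.* Let $Q\ge2k\,2^P$. The state is $s\in[Q]^P$. Let $C_{g,v}=F\cup(\{g\}\times\{v\}\times[j])$ and $L(s)=\bigcup_gC_{g,s_g}$, so $|L(s)|=k+(P-1)j$. A clue is $C_{g,s_g}$ for a uniform $g\in[P]$. The default guess $C_{1,1}$ has at most $a:=j$ wrong labels.

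In both games we call $g$ the *group* of the clue.

**From a game to a class.** Let $K=\lfloor dk/a\rfloor\ge1$ and $I\ge8n$. There is one blank input, with a fixed set of $k$ correct labels. Every other input is a triple $(t,i,c)$. It consists of a region $t\in[K]$, an identity $i\in[I]$, and a list $c=(c_{i'})_{i'\ne i}$ of $k$-sets of game labels.

A hypothesis is a table $\sigma=(\sigma_{t,i})$ of states. The input $(t,i,c)$ is *valid* for $\sigma$ if $c_{i'}\subseteq L(\sigma_{t,i'})$ for all $i'\ne i$. A valid input has label set $L(\sigma_{t,i})$. An invalid input has label set $\{\sigma\}\times[k]$, made of new labels.

**Lemma 1.** *If $|L(s)|\le M$, this is a $(d,k,M)$-class.*

*Proof.* If some training example is invalid, its labels reveal $\sigma$, and the learner makes no error. Otherwise, given a testing input $(t,i,c)$, the learner looks for a training example in region $t$:

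- If that example has identity $i$, it predicts $k$ of the example's labels.
- If it has another identity, it predicts the example's entry $c_i$.
- If there is no such example, it uses the default guess.

An error requires one of two events. The first is that the testing input is invalid and no training example is. The second is that it is valid and no valid training example shares its region. Since $q(1-q)^m\le1/(em)$ for all $q\in[0,1]$, the expected number of wrong labels is at most $(k+Ka)/(em)\le dk/m$. $\square$

**Lemma 2.** *Suppose $P\le2M$ and $T\ge k\log_2(2M)$. In each row below, every defense has a realizable distribution on which the indicated loss has expectation at least $\frac1{400}\min\{a,k\eta/\varphi\}$.*

| | Game | $a$ | $\varphi$ | Loss |
|---|---|---|---|---|
| (i) | missing-group | $j/P$ | $1/P$ | $k-R_{\rm sec}$ |
| (ii) | hidden-name | $j$ | $j/P$ | $k-R$ |
| (iii) | hidden-name | $j$ | $1/P$ | $k-R_{\rm ind}$ |

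*Proof.* Draw $\sigma$ uniformly. It suffices to bound the loss on average over $\sigma$. Give each region probability
$$\pi=\min\{1/K,\ T/(64\varphi n)\},$$
and give the rest to the blank input. Within region $t$, draw the identity uniformly, and draw each entry $c_{i'}$ independently as a clue for $\sigma_{t,i'}$. All these inputs are valid.

Condition on the testing input having region $t$ and identity $i$, and write $s=\sigma_{t,i}$. The testing input has no entry for its own identity, so it is independent of $s$. Call the entries $c_i$ of the training examples in region $t$ the *relevant clues*. With probability at least $1-n/I\ge7/8$, no training example has region $t$ and identity $i$. In that case $s$ enters the dataset only through the relevant clues.

We also need a bound on the attack size. Suppose the groups of the relevant clues are independent and uniform. The number of relevant clues in a fixed collection of at most $\varphi P$ groups is binomial with mean at most $T/64$. It exceeds $T$ with probability at most $(e/64)^T\le16^{-T}$. Since $\varphi P\le k$, there are at most $P^k\le2^T$ nonempty such collections. So, with probability at least $7/8$, each of them contains at most $T$ relevant clues. Let $\mathcal E$ be the intersection of this event and the previous one. Then $\Pr(\mathcal E)\ge3/4$.

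*(i)* The attacker replaces each relevant clue by $C_s$ independently with probability $1/P$, without looking at the seed. The resulting groups are independent, uniform, and independent of $s$. Define $\mathcal E$ using these resulting groups, and make no attack outside $\mathcal E$.

On $\mathcal E$, at most $T$ examples were changed, because all changed clues belong to group $s$. Conditioned on $\mathcal E$, the state $s$ is uniform and independent of everything the defense sees. At least $j$ predicted labels lie outside $F$, and each is wrong with probability at least $1/P$. The conditional expected loss is therefore at least $a$.

*(ii)* Here $\mathcal E$ is independent of $s$. Condition on $\mathcal E$ and fix everything except $s$, including the seed and the groups of the relevant clues. The dataset is then a function $\mathcal D(s)$, and the prediction is a function $f(s)$. If $s$ and $s'$ differ in at most $j$ coordinates, then $\mathcal D(s')\in\mathcal S(T,\mathcal D(s))$.

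By a fixed rule, choose a set $Y(s)$ of $j$ labels in $f(s)\setminus F$. Let $\Gamma(s)$ be the set of groups of the game labels in $Y(s)$, so $|\Gamma(s)|\le j$. Partition $[Q]^P$ into cells: two states share a cell if they have the same $\Gamma$ and agree outside it. The attacker draws $s'$ uniformly from the cell of $s$ and presents $\mathcal D(s')$.

Given a cell $\mathcal C$ with set $\Gamma$, the states $s$ and $s'$ are independent and uniform on $\mathcal C$. For $g\in\Gamma$ and any $v$,
$$\Pr(s_g=v\mid\mathcal C)\le Q^{|\Gamma|-1}/|\mathcal C|.$$
The cell has probability $|\mathcal C|/Q^P$, and at most $Q^{P-|\Gamma|}$ cells have a given $\Gamma$. Hence

$$\mathbb E|Y(s')\cap L(s)|\le j\sum_{\Gamma\subseteq[P]}Q^{P-|\Gamma|}\,Q^{|\Gamma|-1-P}=\frac{j2^P}Q.\tag{6}$$

The conditional expected loss is at least $j-j2^P/Q\ge a/2$.

*(iii)* Condition as in (ii). Now any one coordinate of $s$ can be changed within the budget. A label of group $g$ counts toward $R_{\rm ind}$ only if it is predicted for every value of $s_g$. Given the other coordinates, at most $k$ labels have this property, and each lies in $L(s)$ with probability $1/Q$. So the conditional expectation of $R_{\rm ind}$ is at most $k-j+kP/Q\le k-a/2$.

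In all three cases, the expected loss is at least $K\pi\cdot\frac34\cdot\frac a2$. Since $K\ge dk/(2a)$, this is at least
$$\tfrac38\min\{a,\ k\eta/(128\varphi)\}\ge\tfrac1{400}\min\{a,\ k\eta/\varphi\}.\qquad\square$$

## C Proof of Theorem 2

Write $y=k\eta$. For $\tau\in(0,1]$, let $u=\lfloor\tau\Delta\rfloor$, and define

$$\Lambda_1(\tau)=\tau\min\{k,u\},\qquad\Lambda_2(\tau)=\sqrt u,\qquad\Phi_i=\inf_{0<\tau\le1}\big(y/\tau+\Lambda_i(\tau)\big).$$

**Evaluating $\Phi_i$.** We claim that $\Phi_i\asymp k(\eta+E_i)$. This is immediate for $\Delta=0$, so let $\Delta\ge1$.

Let $f$ be an increasing power function, and let $v$ be the common value of $y/\tau$ and $f(\tau)$ at their crossing point $\tau^*>0$. Then

$$\inf_{0<\tau\le1}\big(y/\tau+f(\tau)\,\mathbb I(\tau\ge1/\Delta)\big)\asymp y+\min\{y\Delta,v\}.$$

For the lower bound, every value is at least $y$. It is at least $y\Delta$ when $\tau<1/\Delta$, and at least $v$ otherwise. For the upper bound, let $\tau$ increase to $1/\Delta$, or take $\tau=\min\{\tau^*,1\}$.

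We have $u=0$ for $\tau<1/\Delta$, and $\tau\Delta/2\le u\le\tau\Delta$ otherwise. The choices $f=\tau k$, $\tau^2\Delta$ and $\sqrt{\tau\Delta}$ give $v=\sqrt{yk}$, $(y^2\Delta)^{1/3}$ and $(y\Delta)^{1/3}$, respectively. The first two determine $\Phi_1$ and the third determines $\Phi_2$. This proves the claim.

**Upper bounds.** Fix $\tau$ and set $N=\lceil32T/\tau\rceil\le33T/\tau$, so that $\gamma\le\tau/32$. If $N>n$, then $y/\tau>k/33$, and any prediction has loss $O(y/\tau)$. Otherwise each block has at least $n/(2N)$ examples, and
$$\mathbb Ew\le2dkN/n\le66y/\tau.$$

If $u=0$, Theorem 1(b) gives expected loss at most $36\,\mathbb Ew$, for both public and secret seeds. If $u\ge1$, then $32\gamma\Delta\le2u$, and parts (a) and (c) give

$$\mathbb E[k-R]\le36\,\mathbb Ew+8\Lambda_1(\tau)+10\Lambda_2(\tau),\qquad\mathbb E[k-R_{\rm sec}]\le34\,\mathbb Ew+\Lambda_1(\tau).$$

Optimizing the second bound gives $O(\Phi_1)$. For the first, take near-minimizers for $\Phi_1$ and $\Phi_2$ and use the smaller one. Both $\Lambda_i$ are nondecreasing, so this gives $O(\Phi_1+\Phi_2)$. The loss is also always at most $k$.

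**Lower bounds.** Since $\mathbb E R\le\mathbb E R_{\rm sec}$, we have $\mathrm{Err}\ge\mathrm{Err}_{\rm sec}$. Let $v=\min\{k,\Phi_i\}$. It suffices to force expected loss $\Omega(v)$, with a secret seed for $i=1$ and with a public seed for $i=2$.

If $y\ge v/2$, use the missing-group game with $j=k$ and $P=2$. Its label sets have size $k$, and Lemma 2(i) gives loss $\Omega(\min\{k,y\})=\Omega(v)$.

Otherwise put $\tau=2y/v<1$. Then $y/\tau=v/2$, so the definition of $\Phi_i$ gives $\Lambda_i(\tau)\ge v/2$. In particular, $u\ge1$.

- For $i=1$, use the missing-group game with $j=\min\{k,u\}$ and $P=\lfloor1/\tau\rfloor+1$. Then $(P-1)j\le\Delta$, $\varphi\le\tau$, and $a\ge\tau j/2\ge v/4$.
- For $i=2$, use the hidden-name game with $j=\min\{k,\lfloor\sqrt u\rfloor\}$ and $P=\lfloor\Delta/j\rfloor+1$. Then $(P-1)j\le\Delta$, $\varphi=j/P\le j^2/\Delta\le\tau$, and $a=j\ge v/4$.

In both cases $|L(s)|\le M$ and $P\le\Delta+1\le2M$. Lemma 1 gives a $(d,k,M)$-class, and Lemma 2 gives expected loss at least $v/1600$. $\square$

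**Remark on the number of classes.** Suppose $M\ge2k$. Every missing-group game used above then has at most $M$ labels in total. We may give all of them to each invalid input, in place of $\{\sigma\}\times[k]$, and give $C_1$ to the blank input. The learner recognizes and discards invalid examples, and it cannot err on invalid testing inputs. So Lemmas 1 and 2 still hold, and the lower bound $\eta+E_1$ needs at most $M$ classes.

## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We may assume $\Delta\ge1$. With $y=k\eta$, use the hidden-name game with
$$j=\min\big\{k,\max\{1,\lfloor\sqrt{y\Delta}\rfloor\}\big\},\qquad P=\lfloor\Delta/j\rfloor+1.$$
Its label sets have size at most $M$, and $1/P\le j/\Delta$. By Lemmas 1 and 2(iii), the expected loss is at least

$$\tfrac1{400}\min\{j,\ y\Delta/j\}\ge\tfrac1{800}\min\{k,\ y\Delta,\ \sqrt{y\Delta}\}.$$

Dividing by $k$ gives the theorem. $\square$

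**Proof of Theorem 4.** For each $n$, build the class of Appendix B from the hidden-name game with $d=1$ and $j=k$, so that $K=1$. Take
$$P=2kn^3,\qquad I=8kn^2,\qquad Q=2kn\,2^P.$$
Form the union of these components, with disjoint nonblank inputs and a common blank input. A hypothesis $\sigma$ of one component treats all nonblank inputs of the other components as invalid and labels them $\{\sigma\}\times[k]$. The learner of Lemma 1 applies unchanged, and its error is at most $2/(em)\le1/m$.

Given $n$, use component $n$ and the distribution in the proof of Lemma 2 with $\pi=1$. Consider the event that no training example has the testing identity and no two relevant clues share a group. It is independent of $s$, and it fails with probability at most
$$n/I+n^2/(2P)\le1/(2kn).$$

On this event, any $k$ coordinates of $s$ can be changed by modifying at most $k$ examples. Here $F$ is empty, so $Y(s')$ is the entire prediction. Equation 6 then gives

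$$\mathbb E[R]\le k\cdot\frac1{2kn}+\frac{k2^P}Q=\frac1n.$$

This holds on average over $\sigma$, and hence for some realizable distribution. $\square$
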